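\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\Ss}{\mathbb{S}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inte}{\operatorname{int}}

\begin{document}
\title{Escape Time Governs the Sample Complexity of PAC Infinite-Time Safety for Nondegenerate Polynomial Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Escape Time and PAC Infinite-Time Safety}
\institute{}
\maketitle

\begin{abstract}
This paper asks how small an infinite-time failure probability can be certified from $M$ i.i.d.\ disturbance samples when the dynamics and the compact disturbance support are known but the distribution is not. Scenario-based guarantees stop at order $1/M$. We relate the true limit to the \emph{escape time} $k$ of the initial state, the least number of steps in which disturbances can drive it out of the safe set. Consider a polynomial system satisfying rank conditions, driven by a distribution with a regular density on a convex support. Fix the confidence and let $\epsilon$ be small. Certifying level $\epsilon$ at a state with failure probability at most $\epsilon/2$ and $k\le\sqrt{\ln(1/\epsilon)}$ takes $\epsilon^{-\Theta(1/k)}$ samples. The cost of certifying all states with failure probability at most $\epsilon/2$ has a gap. If the maximal robust invariant set touches the set of states with $k=1$, and a transversality condition holds, then $\Omega(1/\epsilon)$ samples are necessary. If it does not touch that set, then $\exp(O(\sqrt{\ln(1/\epsilon)}))$ samples suffice. When escape from near the invariant set can be exponentially fast, this is optimal up to the constant in the exponent. The procedure behind the upper bounds is sound for every distribution. On a benchmark of Wu, Ong and Xue, $1528$ samples certify a failure probability of $10^{-11}$ where $0.059$ was reported, and no sound procedure reaches $10^{-12}$ with probability one half.
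\end{abstract}

\section{Introduction}

Safety requirements often concern very small probabilities, and these are expensive to establish from data. Showing by independent trials that an event has probability at most $\epsilon$ takes of the order of $1/\epsilon$ trials, even if the event is never observed. This is the classical argument against demonstrating levels such as $10^{-9}$ by testing \cite{butler}.

Wu, Ong and Xue \cite{wox} recently gave probably approximately correct (PAC) guarantees of infinite-time safety for systems with known dynamics, a known disturbance support and an unknown disturbance distribution. Their guarantee has two parts. On a robust invariant set, the failure probability is zero and no data are needed. Outside it, a scenario program with $m$ parameters and $M$ samples gives, with confidence $1-\delta$, a failure bound that is never below $2(\ln(1/\delta)+m)/M$. This leaves a question: \emph{what can be certified between $0$ and $1/M$?} Since the support is known, one unexpected disturbance need not be fatal, so the argument against testing need not apply.

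This paper answers the question, up to constants in the exponents, for polynomial systems that satisfy rank conditions and distributions with a regular density on a convex support (Assumptions~\ref{as:sys} and~\ref{as:law}). The answer depends on the escape time $k(x)$, the length of the shortest disturbance sequence that drives $x$ out of the safe set. Like the maximal robust invariant set, it is determined by the dynamics and the support alone.

Our contributions are the following, stated for fixed confidence and small $\epsilon$.
\begin{enumerate}
\item \textbf{Guarantees below $1/M$.} We give a procedure that is sound for every continuous system and every distribution. Under the two assumptions and for large $M$, its bound exceeds the true failure probability by at most a factor $1+M^{-c}$ and an additive term $M^{-c\min\{k(x),\ln M\}}$, at all states simultaneously. The constant $c>0$ depends on the system and the distribution.
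\item \textbf{The cost of one state.} Under the same assumptions, certifying level $\epsilon$ at a state with failure probability at most $\epsilon/2$ and $k(x)\le\sqrt{\ln(1/\epsilon)}$ takes $\epsilon^{-\Theta(1/k(x))}$ samples. The lower bound covers every sound procedure.
\item \textbf{A geometric gap theorem.} Under the same assumptions, all states with failure probability at most $\epsilon/2$ can be certified with $\exp(O(\sqrt{\ln(1/\epsilon)}))$ samples if the maximal robust invariant set is at positive distance from $\{k=1\}$. A lower bound of the same form holds when escape can be exponentially fast. At distance zero, under a transversality condition, $\Omega(1/\epsilon)$ samples are needed.
\end{enumerate}

\subsection*{Related Work}

\noindent\textbf{Data-driven certification.} The closest work is \cite{wox}, whose problem formulation we adopt. It builds on scenario optimization \cite{cc} and on the finite-horizon results of \cite{wwox}. The sample sizes in these papers grow at least linearly in the reciprocal of the certified level. Gracia et al.\ \cite{gracia} combine Wasserstein ambiguity sets with robust dynamic programming. They prove soundness and observe that a bounded support can tighten their abstraction. Partitioning the disturbance space and taking the worst case in each cell is also an established abstraction technique \cite{skov}, and our procedure is of this kind. What is new is its relative accuracy at probabilities far below the sampling error, and the resulting sample complexities. We know of no earlier rates of this type for infinite-time safety.

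\smallskip
\noindent\textbf{Small probabilities from limited data.} That known structure permits confidence bounds below $1/M$ goes back at least to Buehler's work on parallel systems \cite{buehler}. Huang, Lam and Liu \cite{hll} study exceedances of i.i.d.\ sums and find light-tailed problems much less sensitive to missing input data than heavy-tailed ones. Ray and Thakkar \cite{ray} reduce testing budgets by symbolic reasoning when the input distribution is known. Here the system is nonlinear and multidimensional, the horizon is infinite, and the guarantee must hold for all initial states and all distributions.

\smallskip
\noindent\textbf{Proof techniques.} Our lower bound uses contamination in the manner of Bahadur and Savage \cite{bs}. Cancelling a change of state by a change of noise, at a controlled cost in density, is a known coupling method \cite{atw,shi}. Decay of the form $\exp(-c\ln^2 t)$ at distance $t$ from the boundary of an invariant set is known for stationary densities of scalar systems with bounded noise \cite{lor}.

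\paragraph{Organization.} Section~\ref{sec:pre} formulates the problem. Section~\ref{sec:main} presents the procedure and the bounds, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes. Proofs are collected in Appendix~\ref{app}.

\paragraph{Notation.} We write $|\cdot|$ for the Euclidean norm, and $\inte A$, $\partial A$, $A^c$ and $1_A$ for the interior, boundary, complement and indicator of a set $A$. The distance to the empty set is $\infty$. A finite sequence of disturbances is a \emph{word}, and its entries are \emph{letters}.

\section{Preliminaries}
\label{sec:pre}
This section fixes the model and defines the sample complexity of certification.

\paragraph{System model.} As in \cite{wox}, let
\[
x_{j+1}=f(x_j,d_j),\qquad j\ge0,
\]
where $f:\R^n\times\D\to\R^n$ is known and continuous, $\D\subset\R^q$ is known and compact, and the $d_j$ are i.i.d.\ with an unknown law whose support is $\D$. The safe set $\X\subset\R^n$ is compact. Let $\phi_j(x,w)$ be the state reached from $x$ after the first $j$ letters of $w$. Trajectories remain defined after they leave $\X$. The \emph{failure probability} under a law $Q$ is
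\[
F_Q(x)=Q^\infty\bigl[\exists j\ge0:\ \phi_j(x,w)\notin\X\bigr].
\]

\begin{definition}[Escape Time]
The escape time of $x\in\X$ is
\[
k(x)=\inf\{j\ge1\mid \phi_j(x,w)\notin\X\text{ for some }w\in\D^j\}.
\]
Put $\Ss=\{x\in\X\mid k(x)=\infty\}$, $\E_j=\{x\in\X\mid k(x)\le j\}$ and $\rho_j=\dist(\Ss,\E_j)$.
\end{definition}

The set $\Ss$ is compact, and it is the maximal robust invariant subset of $\X$. We assume $\Ss\ne\emptyset$, since otherwise every state fails almost surely \cite[Theorem~1]{wox}. We also use the compact set $\Y=\X\setminus\inte\Ss$, which contains $\partial\X$ and $\partial\Ss$.

\paragraph{Certification.} A procedure $\A$ maps $M$ disturbance samples to a subset of $\X$, with each event $\{x\in\A\}$ measurable. It is \emph{$(\epsilon,\delta)$-sound} if, for every law $Q$ with support $\D$, with $Q^M$-probability at least $1-\delta$ every $x\in\A$ has $F_Q(x)\le\epsilon$. This is the requirement of \cite[Problem~1]{wox}. Throughout, $0<\delta\le1/4$, the true law is $P$, and $F=F_P$.

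\begin{problem}[Sample Complexity of Infinite-Time Certification]
For a set $Z\subseteq\{F\le\epsilon/2\}$, let $M^*(Z)$ be the least $M$ for which some $(\epsilon,\delta)$-sound procedure satisfies $P^M[Z\subseteq\A]\ge1-\delta$. Determine, as $\epsilon\to0$, the growth of
\[
M^*(x):=M^*(\{x\})\qquad\text{and}\qquad M^*_{\rm all}:=M^*(\{F\le\epsilon/2\}).
\]
\end{problem}

The following assumptions are used to prove accuracy. Soundness will not depend on them.

\begin{assumption}[Nondegenerate Polynomial System]\label{as:sys}
\begin{enumerate}
\item[(i)] The map $f$ is polynomial, and $\D$ is convex with nonempty interior. Also, $\X=\bigcap_{g\in\mathcal G}\{g\le0\}$ for a finite set $\mathcal G$ of polynomials, with $\nabla g\neq0$ on $\X\cap\{g=0\}$.
\item[(ii)] There is $N\ge1$ such that, for every $x\in\Y$, the Jacobian $\partial_w\phi_N(x,w)$ has rank $n$ for some $w\in\D^N$.
\item[(iii)] The matrix $\partial_xf(x,d)$ is invertible whenever $x\in\Y$, $d\in\D$ and $f(x,d)\in\Y$.
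\end{enumerate}
\end{assumption}

Conditions (ii) and (iii) hold for $f=f_0(x)+d$ when $f_0$ has an invertible Jacobian on $\X$. They also hold for $f=Ax+Bd$ when $A$ is invertible and $(A,B)$ is controllable. In particular, the disturbance may have lower dimension than the state.

\begin{assumption}[Regular Density]\label{as:law}
The law $P$ has a density $p$ that is $C^1$ on $\inte\D$. With $\Delta(d)=\min\{1,\dist(d,\partial\D)\}$, there is $b\ge1$ such that
\[
\Delta(d)^b/b\le p(d)\le b,\qquad |\nabla\ln p(d)|\le b/\Delta(d),\qquad d\in\inte\D.
\]
\end{assumption}

This covers uniform, truncated normal and truncated Student laws, and Beta laws with parameters at least one. Neither $p$ nor $b$ is known to the procedure.

\section{PAC Certification of Small Failure Probabilities}
\label{sec:main}
This section first proves a lower bound in terms of the escape time. It then gives a procedure whose accuracy depends on the same quantity, and combines the two.

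\subsection{From Escape Time to a Lower Bound}

A sample of size $M$ cannot exclude that a mass of order $1/M$ sits on the letters of an escaping word.

\begin{theorem}[Lower Bound for Every Sound Procedure]\label{thm:low}
Let $f$ be continuous, let $P$ have support $\D$, and let $x\in\E_k$ with $4k\epsilon^{1/k}\le1$. If an $(\epsilon,\delta)$-sound procedure satisfies $P^M[x\in\A]\ge1/2$, then
\[
M\ge\frac{\ln(1/\delta)}{8k}\,\epsilon^{-1/k}.
\]
\end{theorem}
\begin{proof} See Appendix~\ref{app:basic}. \qed\end{proof}

\subsection{Certification with Cellwise Barrier Functions}

For $\ell=1,\dots,M$, put $h=2^{-\ell}$ and fix a maximal $h$-separated subset of $\D$. Let $\mathcal I_\ell$ be its Voronoi partition of $\D$, with ties broken in a fixed order. Each cell has diameter at most $2h$ and contains all points of $\D$ at distance less than $h/2$ from its center. If $\hat p_I$ is the fraction of samples in $I\in\mathcal I_\ell$, set
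\[
\bar p_I=\bigl(\sqrt{\hat p_I}+u_\ell\bigr)^2,\qquad
u_\ell=\sqrt{2\Lambda_\ell/M},\qquad
\Lambda_\ell=\ln\bigl(2^{\ell+1}\#\mathcal I_\ell/\delta\bigr).
\]

\begin{definition}[Cellwise Barrier Function]
For $B:\R^n\to[0,1]$, let $\mathcal T_\ell B=1$ outside $\X$ and
\[
\mathcal T_\ell B(x)=\min\Bigl\{1,\sum_{I\in\mathcal I_\ell}\bar p_I\sup_{d\in I}B(f(x,d))\Bigr\},\qquad x\in\X.
\]
We call $B$ a cellwise barrier function of level $\ell$ if $B\ge\mathcal T_\ell B$.
\end{definition}

The operator $\mathcal T_\ell$ is monotone and commutes with increasing limits. Hence $B_\ell=\sup_j\mathcal T_\ell^j1_{\X^c}$ is the least cellwise barrier function, and $B_\ell=\mathcal T_\ell B_\ell$. Since $1_{\Ss^c}$ is a cellwise barrier function, $B_\ell$ vanishes on $\Ss$, although $\Ss$ is not an input. Our procedure returns
\[
\A=\{x\in\X\mid\widehat F(x)\le\epsilon\},\qquad \widehat F=\min_{\ell\le M}B_\ell.
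\]

\begin{proposition}[Soundness]\label{prop:sound}
For every continuous system and every sampling law $Q$ on $\D$, with probability at least $1-\delta$ we have $F_Q\le\widehat F$ everywhere.
\end{proposition}
\begin{proof} See Appendix~\ref{app:basic}. \qed\end{proof}

The main technical result is that this bound stays accurate far below $1/M$.

\begin{theorem}[State-Uniform Relative Accuracy]\label{thm:acc}
Under Assumptions~\ref{as:sys} and~\ref{as:law}, there are $c,\mu_0>0$, depending only on the system and $P$, with the following property. If $\mu:=M/\ln(1/\delta)\ge\mu_0$, then with probability at least $1-\delta$,
\[
F(x)\le\widehat F(x)\le(1+\mu^{-c})F(x)+\mu^{-c\min\{k(x),\,\ln\mu\}}\qquad\text{for all }x\in\X.
\]
\end{theorem}
\begin{proof} See Appendices~\ref{app:geo} and~\ref{app:acc}. \qed\end{proof}

The difficulty lies in the supremum over each cell. It lets an adversary move every disturbance by up to $2h$, and we must control the effect on probabilities much smaller than $h$. The proof has two parts. First, the adversary's changes are absorbed into later disturbances, so its trajectory is shadowed by a trajectory of almost the true law. Second, a true trajectory that narrowly avoids leaving $\X$ can be pushed out by changing earlier disturbances, so near misses are much rarer than failures. Each part breaks down only after a long run of atypical disturbances. No exit is possible before time $k(x)$, so the run in the second part can be required to have length proportional to $\min\{k(x),\ln\mu\}$.

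\subsection{Sample Complexity}

In the next two theorems, $c,C,\epsilon_0>0$ depend only on the system and $P$, and $\epsilon\le\epsilon_0$. The procedure above attains all the upper bounds.

\begin{theorem}[Cost of One State]\label{thm:one}
Under Assumptions~\ref{as:sys} and~\ref{as:law}, let $F(x)\le\epsilon/2$ and $k=k(x)$. If $k\le\sqrt{\ln(1/\epsilon)}$, then
\[
\epsilon^{-1/(2k)}\le\frac{\epsilon^{-1/k}}{8k}\le\frac{M^*(x)}{\ln(1/\delta)}\le\epsilon^{-C/k}.
\]
If $k>\sqrt{\ln(1/\epsilon)}$, then $M^*(x)\le\ln(1/\delta)\exp\bigl(C\sqrt{\ln(1/\epsilon)}\bigr)$.
\end{theorem}
\begin{proof} See Appendix~\ref{app:sc}. \qed\end{proof}

Call the system \emph{transversal} if, for every $x\in\Ss$ and $g\in\mathcal G$, the polynomial $d\mapsto g(f(x,d))$ is not identically zero. Under Assumption~\ref{as:sys}, this holds whenever $f=f_0(x)+d$.

\begin{theorem}[Gap Theorem]\label{thm:gap}
Let Assumptions~\ref{as:sys} and~\ref{as:law} hold.
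\begin{enumerate}
\item[(i)] If $\rho_1=0$ and the system is transversal, then $M^*_{\rm all}\ge\ln(1/\delta)/(8\epsilon)$.
\item[(ii)] If $\rho_1>0$, then $M^*_{\rm all}\le\ln(1/\delta)\exp\bigl(C\sqrt{\ln(1/\epsilon)}\bigr)$.
\item[(iii)] If $\rho_1>0$ and $\limsup_j\rho_j^{1/j}<1$, then also $M^*_{\rm all}\ge\ln(1/\delta)\exp\bigl(c\sqrt{\ln(1/\epsilon)}\bigr)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{app:sc}. \qed\end{proof}

Thus no transversal system in this class has an overall cost such as $\epsilon^{-1/2}$, and its side of the gap does not depend on $P$. By continuity, $\rho_1>0$ holds whenever $f(\Ss\times\D)\subset\inte\X$. This describes systems that fail by leaving a region of stability before they reach the constraint. The extra condition in (iii) says that some states at distance $t$ from $\Ss$ can be driven out in $O(\ln(1/t))$ steps.

\begin{remark}[Nondegeneracy cannot be omitted]
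Let $f((y,z),d)=(y^2+zd,0)$ and $\X=[-2,2]\times[-\frac12,\frac12]$, with $P$ uniform on $[-1,1]$. Within $\X$, we have $\Ss=\{y^2+|z|\le1\}$ and $\E_1=\{y^2+|z|>2\}$, so $\rho_1>0$. States with $z=\frac12$ and $y^2$ slightly above $\frac12$ have arbitrarily small $F$, but $d_0=1$ makes their failure certain. The proof of Theorem~\ref{thm:low} with this one letter gives $M^*_{\rm all}=\Omega(1/\epsilon)$.
\end{remark}

\section{Illustrative Examples}
\label{sec:ex}
We give one example on each side of the gap. The calculations can be checked by hand.

\begin{example}
Example~1 of \cite{wox} is the planar system
\[
x_{j+1}=\bigl(0.5+(0.4+|x_j|^2)d_j\bigr)x_j
\]
on the unit disc, with $d_j=2Z_j-1$ and $Z_j\sim\mathrm{Beta}(100,100)$. The set $\Ss$ is the disc of radius $r_0=\sqrt{0.1}$. With $M=1528$ and $\delta=10^{-3}$, the failure bound reported there for $(0.45,0)$ is $1-0.9409=0.0591$.

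\smallskip
\noindent\textbf{Asymptotic cost.} Lines through the origin are invariant, and $F_Q$ depends only on $|x|$. It therefore suffices to treat the same equation on $[-1,1]$. There $\partial_df\ne0$ on $\Y$. If $\partial_xf=0$, then $|f|=|x|^3/(0.4+3x^2)\le1/3.4<r_0$. So both assumptions hold.

The largest radius reachable in one step from radius $r$ is $\eta(r)=r(0.9+r^2)$. Since $\eta(0.71)<1$, we have $\rho_1>0$. Since $\eta(r)-r_0\ge1.2(r-r_0)$ for $r\ge r_0$, we have $\rho_j\le1.2^{-j}$ for large $j$. Theorem~\ref{thm:gap} gives
\[
M^*_{\rm all}=\ln(1/\delta)\exp\bigl(\Theta(\sqrt{\ln(1/\epsilon)})\bigr).
\]

\noindent\textbf{A certificate from $1528$ samples.} Here a partition into two cells is enough. Accept if no sample exceeds $1/3$. The true density is at most $(10/\sqrt\pi)(1-d^2)^{99}$, so
\[
P[d>1/3]\le\frac{10}{\sqrt\pi}\int_{1/3}^13t(1-t^2)^{99}\,dt<6.5\cdot10^{-7}.
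\]
Acceptance therefore has probability above $0.999$. Put $\theta=0.004521$. A law with $Q[d>1/3]>\theta$ is accepted with probability at most $e^{-1528\theta}<\delta$. It remains to bound $F_Q$ when $Q[d>1/3]\le\theta$.

For $d\le1/3$ and $r\le1$, the next radius is at most $\eta_0(r)=r(19/30+r^2/3)\le r$. The radii in Table~\ref{tab} satisfy $\eta(r_i)\le r_{i+1}$ and $\eta_0(r_i)\le r_{i-1}$ for $1\le i\le4$. Five applications of $\eta_0$ take $1$ below $r_4$. Hence $v_i=\sup_{|x|\le r_i}F_Q(x)$ satisfies
\[
v_0=0,\qquad v_i\le\theta v_{i+1}+v_{i-1}\quad(1\le i\le4),\qquad v_5\le5\theta+v_4.
\]
With $\theta'=1.005\,\theta$ we have $\theta/(1-\theta')\le\theta'$. Induction gives $v_i\le\theta'v_{i+1}$ and $v_5\le5\theta'$, so $v_i\le5(\theta')^{6-i}$. In particular, $(0.45,0)$ is certified at level $10^{-11}$.

\begin{table}[ht]
\centering
\caption{Failure bounds holding simultaneously with $M=1528$ and $\delta=10^{-3}$.}\label{tab}
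\setlength{\tabcolsep}{1.5mm}
\begin{tabular}{lccccc}
\hline
$i$ & 1 & 2 & 3 & 4 & 5\\
\hline
Radius $r_i$ & $0.45$ & $0.5$ & $0.575$ & $0.71$ & $1$\\
Escape time & 5 & 4 & 3 & 2 & 1\\
Bound on $v_i$ & $9.7\cdot10^{-12}$ & $2.2\cdot10^{-9}$ & $4.7\cdot10^{-7}$ & $1.1\cdot10^{-4}$ & $0.023$\\
\hline
\end{tabular}
\end{table}

\noindent\textbf{Optimality.} Five consecutive disturbances equal to $1$ drive $(0.45,0)$ out of the disc. Let $Q$ be the mixture of $P$, with weight $0.996$, and a point mass at $1$. At this state $F_Q\ge0.004^5>10^{-12}$, while $Q^M\ge0.996^{1528}P^M$ and $0.996^{1528}>0.002$. So under $P$, every $(10^{-12},10^{-3})$-sound procedure with $1528$ samples certifies this state with probability less than $1/2$.
\end{example}

\begin{example}
Let $n\ge2$, $\sigma=4^{-n}$ and $\X=[-1,1]^n$, with $P$ uniform on $[-\sigma,\sigma]^n$. Consider
\[
f(x,d)=(2x^{(2)},\dots,2x^{(n)},\sigma x^{(1)})+d.
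\]
Both assumptions hold, and the system is transversal. Put $a_i=2^{-i}(1+\sigma)-\sigma$. Since $a_0=1$, $2a_i+\sigma=a_{i-1}$ and $2\sigma\le a_{n-1}$, the box $\prod_{i=0}^{n-1}[-a_i,a_i]\subseteq\X$ is robustly invariant.

Fix $1\le k<n$, and let $x$ have coordinate $k+1$ equal to $a_k+t$ and all others zero. At time $j\le k$, the excess $t$ has become $2^jt$ in coordinate $k+1-j$. So $k(x)=k$ for small $t>0$. Lemma~\ref{lem:near}(c) below gives $F(x)\to0$ as $t\downarrow0$. For all small $\epsilon$, this system therefore has states of cost $\epsilon^{-\Theta(1/k)}\ln(1/\delta)$ for each $k<n$. The states with $k=1$ show that $\rho_1=0$, so Theorem~\ref{thm:gap}(i) applies.
\end{example}

\section{Conclusion}
\label{sec:con}
For nondegenerate polynomial systems with a regular disturbance density, the escape time determines how far below $1/M$ an infinite-time guarantee can go. If the maximal robust invariant set is separated from the states that can fail in one step, subpolynomially many samples certify every state whose failure probability is at most half the requested level.

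The constants in our general upper bounds are not explicit, and the exponents match only up to these constants. The results concern sample size: we have not bounded the cost of computing the least cellwise barrier function. Sharp exponents, and polynomial templates that retain the relative accuracy, remain open.

\appendix
\section{Proofs}
\label{app}

\subsection{Lower Bound and Soundness}
\label{app:basic}

\begin{proof}[of Theorem~\ref{thm:low}]
Choose a word $(z_1,\dots,z_k)$ along which the trajectory from $x$ leaves $\X$. Let $R$ be the average of the point masses at the $z_i$. Put $\theta=2k\epsilon^{1/k}\le1/2$ and $Q=(1-\theta)P+\theta R$. Then $Q$ has support $\D$, and $F_Q(x)\ge(\theta/k)^k>\epsilon$. Soundness gives
\[
\delta\ge Q^M[x\in\A]\ge(1-\theta)^MP^M[x\in\A]\ge\tfrac12e^{-2\theta M}.
\]
Hence $M\ge\ln(1/(2\delta))/(2\theta)\ge\ln(1/\delta)/(4\theta)$, using $\delta\le1/4$. \qed
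\end{proof}

\begin{proof}[of Proposition~\ref{prop:sound}]
Let $I\in\mathcal I_\ell$ and $a=Q(I)$. By the Chernoff and Bernstein inequalities, each of the events $\hat p_I<a-u_\ell\sqrt a$ and $\hat p_I>a+u_\ell\sqrt a+u_\ell^2$ has probability at most $e^{-\Lambda_\ell}$. By a union bound, with probability at least $1-\delta$,
\begin{equation}\label{eq:conf}
\bigl|\sqrt{\hat p_I}-\sqrt{Q(I)}\bigr|\le u_\ell\qquad\text{for all }\ell\le M,\ I\in\mathcal I_\ell.
\end{equation}
On this event $\bar p_I\ge Q(I)$. By induction on $j$, the probability of leaving $\X$ within $j$ steps is then at most $\mathcal T_\ell^j1_{\X^c}$. Let $j\to\infty$. \qed
\end{proof}

\subsection{Geometric Estimates}
\label{app:geo}

From now on, Assumptions~\ref{as:sys} and~\ref{as:law} hold. The positive constants $c,C$ may change between occurrences. They depend only on the system and $P$, as does the meaning of ``small''.

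By convexity, the points of $\D$ within distance $t\le1$ of any $d\in\D$ include a ball of radius $ct$. Integrating $p$ over the concentric ball of half the radius gives
\begin{equation}\label{eq:ball}
P\{d'\mid |d'-d|<t\}\ge ct^{q+b}.
\end{equation}

We use the Remez inequality of \cite{bg}. If $V\subset\R^r$ is a convex body, $W\subseteq V$ has positive volume, and $\psi$ is a polynomial of degree at most $\nu$, then
\[
\max_V|\psi|\le\bigl(4r\operatorname{vol}V/\operatorname{vol}W\bigr)^\nu\sup_W|\psi|.
\]
Write $\|\psi\|=\max_{\D^N}|\psi|$. Since $p$ is bounded, every nonzero $\psi$ of degree at most $\nu$ satisfies
\begin{equation}\label{eq:remez}
P^N\bigl[|\psi|\le t\|\psi\|\bigr]\le Ct^{1/\nu}.
\end{equation}
Put $J=\partial_w\phi_N$ and $G(y,w)=\det(JJ^\top)$. Fix $\nu\ge1$ bounding the degrees of $G$ and of all $g\circ\phi_j$ with $g\in\mathcal G$ and $j\le N$. Put $\alpha=1/(2\nu)$.

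By compactness, $\Y$ has a compact neighborhood $\Y^+$ in $\R^n$ with two properties. First, $\|G(y,\cdot)\|\ge c$ for $y\in\Y^+$. Second, the least singular value of $\partial_xf(y,d)$ is at least $c$ whenever $y,f(y,d)\in\Y^+$.

Let $s>0$ be small. A \emph{block} is a word of length $N$. A block $w$ is \emph{good for $y$} if
\[
\dist(w,\partial(\D^N))\ge3s\qquad\text{and}\qquad G(y,w)\ge3s.
\]
Otherwise it is \emph{bad for $y$}. The first condition fails with probability at most $Cs$. Together with \eqref{eq:remez}, this gives
\begin{equation}\label{eq:bad}
P^N[w\text{ is bad for }y]\le Cs+Cs^{1/\nu}\le s^\alpha,\qquad y\in\Y^+.
\end{equation}
Let $\varpi$ be the density of $P^N$. At distance at least $s$ from $\partial(\D^N)$, we have $|\nabla\ln\varpi|\le C/s$.

\begin{lemma}[Absorption]\label{lem:abs}
There is $r_*>0$ with the following property. Let the $d_j$ be i.i.d.\ with law $P$. Let $\tilde d_j\in\D$ be a measurable function of $d_0,\dots,d_j$ with $|\tilde d_j-d_j|\le r_*$, and let $\tilde x_{j+1}=f(\tilde x_j,\tilde d_j)$. Then, for every initial state and every $K$,
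\[
\Pr[\tilde x_0,\dots,\tilde x_K\in\Y]\le Ce^{-cK}.
\]
\end{lemma}
\begin{proof}
Every $y\in\Y$ is sent by some word into the open set $\Y^c=\X^c\cup\inte\Ss$. For $y\notin\Ss$, this is the definition of $\Ss$. For $y\in\Y\cap\Ss$, choose $w\in\inte(\D^N)$ with $G(y,w)>0$. The map $\phi_N(y,\cdot)$ is open near $w$ and sends $\D^N$ into $\Ss$, so $\phi_N(y,w)\in\inte\Ss$.

By continuity and compactness, these words can be chosen with lengths at most some $j_0$, and so that moving each letter by at most some $2r_*$ preserves the property. By \eqref{eq:ball}, given any past with current state in $\Y$, the next letters fall within $r_*$ of the corresponding word with probability at least $c$. The trajectory then leaves $\Y$ within $j_0$ steps. Iterate this bound. \qed
\end{proof}

\begin{lemma}[Transport of Blocks]\label{lem:tr}
Let $s$ be small, $y\in\X$ and $t=|y'-y|\le s^3$. There is a map $T=T_{y,y'}:\D^N\to\D^N$, continuous in $(y,y',w)$, such that:
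\begin{enumerate}
\item[(a)] $\int u(Tw)\,dP^N\le e^{Cs}\int u\,dP^N$ for every Borel $u\ge0$;
\item[(b)] $|Tw-w|\le Ct/s$;
\item[(c)] $|\phi_N(y',Tw)-\phi_N(y,w)|\le Ct$, and the left side is zero if $w$ is good for $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
By mollification, choose a smooth $\chi_1:\D^N\to[0,1]$ with $|\nabla\chi_1|\le C/s$ that is $0$ within distance $s$ of the boundary and $1$ at distance at least $2s$. Fix a smooth $\zeta:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi(y,w)=\chi_1(w)\zeta(G(y,w)/s)$.

For $a\in[0,1]$, let $y_a=y+a(y'-y)$ and
\[
v_a(w)=-\frac{\chi}{G}\,J^\top\operatorname{adj}(JJ^\top)\,\partial_x\phi_N\,(y'-y).
\]
All functions are evaluated at $(y_a,w)$, and $v_a=0$ where $\chi=0$. The factor $\chi/G$ is smooth, is at most $1/s$, and has gradient at most $C/s^2$. The matrix factors are polynomial. Therefore
\[
|v_a|\le Ct/s,\qquad |\operatorname{div}v_a+v_a\cdot\nabla\ln\varpi|\le Ct/s^2\le Cs.
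\]
The field vanishes near the boundary, so its flow $w\mapsto w_a$ consists of diffeomorphisms of $\D^N$. Let $T$ be the time-one map. It depends continuously on the parameters and satisfies (b). Liouville's formula gives $\varpi(w)\le e^{Cs}\varpi(Tw)\det\partial_wT(w)$, and a change of variables gives (a).

Since $Jv_a=-\chi\,\partial_x\phi_N\,(y'-y)$, we have
\[
\frac{d}{da}\phi_N(y_a,w_a)=(1-\chi)\,\partial_x\phi_N\,(y'-y).
\]
This proves the bound in (c). Along the flow, $(y_a,w_a)$ stays within $Cs^2$ of $(y,w)$. If $w$ is good for $y$, both $G$ and the distance to the boundary thus stay above $2s$. Then $\chi=1$ throughout, and the derivative vanishes. \qed
\end{proof}

For $x\in\X$, let $H_j$ be the event of a \emph{near miss at time $j$}:
\[
\phi_i(x,w)\in\Y^+\ \ (0\le i\le j),\qquad \phi_j(x,w)\in\X,\qquad \dist(\phi_j(x,w),\partial\X)\le s^5.
\]

\begin{lemma}[Near Misses]\label{lem:miss}
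There is $C_0\ge1$ such that, for small $s$, all $x\in\X$, and all integers $m,j$ with $1\le m\le\ln(1/s)/C_0$ and $j\ge mN$,
\[
P^j(H_j)\le Cms\,F(x)+s^{\alpha m}.
\]
\end{lemma}
\begin{proof}
On $H_j$, some $g\in\mathcal G$ vanishes at a point of $\partial\X$ within $s^5$ of $\phi_j$. For this $g$,
\begin{equation}\label{eq:g}
|g(\phi_j)|\le Cs^5,\qquad|\nabla g(\phi_j)|\ge c.
\end{equation}
Cut the last $mN$ letters into $m$ blocks. By \eqref{eq:bad} and successive conditioning, the probability that each starts at a state in $\Y^+$ and is bad for that state is at most $s^{\alpha m}$.

Now fix $g\in\mathcal G$, one of the $m$ block positions, and all letters outside that block. This fixes the state $y$ at the start of the block. Write $\psi(w)=g(\phi_j)$ as a function of the block $w$. Let $W$ be the set of blocks that are good for $y$ and for which $H_j$ and \eqref{eq:g} hold. We claim that
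\begin{equation}\label{eq:W}
P^N(W)\le Cs\,P^N[\psi>0].
\end{equation}
Since $\psi>0$ implies failure, the lemma follows by integrating over the other letters and summing over $g$ and the block positions.

Let $w_0\in W$. By the chain rule, $\nabla\psi(w_0)^\top=\nabla g^\top\Pi J$. Here $\Pi$ is a product of at most $mN$ matrices $\partial_xf$, each with least singular value at least $c$. Since $G\ge3s$ and $J$ is bounded, the least eigenvalue of $JJ^\top$ is at least $cs$. For $C_0$ large enough,
\[
|\nabla\psi(w_0)|\ge e^{-Cm}\sqrt s\ge s.
\]
The closed ball $V$ of radius $2s^3$ about $w_0$ lies in $\D^N$, at distance at least $2s$ from the boundary. For $w\in V$, the states up to time $j$ stay within $e^{Cm}s^3\le1$ of those for $w_0$. They therefore stay in a fixed bounded set. The chain rule gives $\|\nabla^2\psi\|\le e^{Cm}\le1/s$ on $V$, again for $C_0$ large enough.

Let $\xi$ be the unit vector in the direction of $\nabla\psi(w_0)$. On $V$ we have $\partial_\xi\psi\ge s-2s^2\ge s/2$. So each chord of $V$ parallel to $\xi$ meets $\{|\psi|\le Cs^5\}$ in length at most $Cs^4$. Hence $\operatorname{vol}(W\cap V)\le Cs\operatorname{vol}V$.

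Let $V'$ be the open ball of radius $s^3$ about $w_0$. If $w\in V'$ and $\langle w-w_0,\xi\rangle\ge s^3/2$, Taylor's formula gives
\[
\psi(w)\ge-Cs^5+s^4/2-s^5/2>0.
\]
These points form a fixed fraction of $V$. The density $\varpi$ varies by at most a factor $2$ on $V$, so
\[
P^N(W\cap V)\le Cs\,P^N(V'\cap\{\psi>0\}).
\]
Let $w_0$ range over a maximal $2s^3$-separated subset of $W$. The balls $V$ cover $W$, and the balls $V'$ are disjoint. Summing proves \eqref{eq:W}. \qed
\end{proof}

\subsection{Relative Accuracy}
\label{app:acc}

\begin{lemma}[Accuracy at One Level]\label{lem:level}
If $h=2^{-\ell}$ is small and $\bar p_I\le e^hP(I)$ for all $I\in\mathcal I_\ell$, then
\[
B_\ell(x)\le(1+h^c)F(x)+h^{c\min\{k(x),\,\ln(1/h)\}}\qquad\text{for all }x\in\X.
\]
\end{lemma}
\begin{proof}
Since $B_\ell=0$ on $\Ss$, fix $x\in\X\setminus\Ss$. Put
\[
s=h^{1/8},\qquad K=N\lceil\ln^2(1/s)\rceil,\qquad m_0=\lfloor\ln(1/s)/C_0\rfloor.
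\]
Lemma~\ref{lem:miss} remains true if $C_0$ is enlarged, which we do once below.

\smallskip
\noindent\textbf{Step 1: an adversarial trajectory.} Define functions $U_j$ equal to $0$ on $\Ss$ and to $1$ outside $\X$. On $\X\setminus\Ss$, set $U_0=1$ and
\[
U_{j+1}(y)=\sum_{I\in\mathcal I_\ell}P(I)\max_{d\in I}U_j(f(y,d)).
\]
Each $U_j$ takes finitely many values, so the maxima are attained. From $B_\ell\le U_0$ and $B_\ell=\mathcal T_\ell B_\ell$, induction gives $B_\ell\le e^{Kh}U_K$.

Draw $d_0,\dots,d_{K-1}$ independently from $P$, and put $\tilde x_0=x$. Let $\tilde d_j$ maximize $U_{K-j-1}(f(\tilde x_j,\cdot))$ over the cell of $d_j$, and put $\tilde x_{j+1}=f(\tilde x_j,\tilde d_j)$. We fix one maximizer for each of the finitely many histories of cells, so these choices are measurable. Note that $|\tilde d_j-d_j|\le2h$.

Let $\tau$ be the first $j\le K$ with $\tilde x_j\notin\X\setminus\Ss$, and $\tau=\infty$ if there is none. The recursion for $U_j$ and Lemma~\ref{lem:abs} give
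\begin{equation}\label{eq:U}
\begin{aligned}
U_K(x)&=\Pr[\tau\le K,\ \tilde x_\tau\notin\X]+\Pr[\tau>K]\\
&\le\Pr[\tau\le K,\ \tilde x_\tau\notin\X]+Ce^{-cK}.
\end{aligned}
\end{equation}

\noindent\textbf{Step 2: a shadowing trajectory.} Split $d_0,\dots,d_{K-1}$ into blocks $w_0,w_1,\dots$. We define a word $w'$ block by block, together with its trajectory $x'_j$ from $x$. Let $e_i=|\tilde x_{iN}-x'_{iN}|$. If $iN<\tau$ and $e_i\le s^3$, put
\[
w'_i=T_{\tilde x_{iN},\,x'_{iN}}(w_i).
\]
Otherwise put $w'_i=w_i$. The map applied to $w_i$ depends only on earlier blocks. Applying Lemma~\ref{lem:tr}(a) conditionally, from the last block to the first, gives
\begin{equation}\label{eq:law}
\Pr[w'\in A]\le e^{CKs}P^K(A)\qquad\text{for every Borel }A\subseteq\D^K.
\end{equation}
Whenever the first rule applies, Lemma~\ref{lem:tr}(c) gives, with a constant $C_1\ge1$,
\[
e_{i+1}\le C_1h+C_1e_i\,1_{\{w_i\text{ is bad for }\tilde x_{iN}\}}.
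\]
Let $\mathcal B$ be the event that $m_0$ consecutive blocks $w_i$ all have $iN<\tau$ and are bad for $\tilde x_{iN}$. By \eqref{eq:bad}, $\Pr(\mathcal B)\le Ks^{\alpha m_0}$.

Take $C_0\ge\ln(2C_1)$. Outside $\mathcal B$, induction from $e_0=0$ shows that every block with $iN<\tau$ satisfies
\[
e_i\le h(C_1+\dots+C_1^{m_0})\le h/s=s^7.
\]
So the first rule applies to all these blocks. By Lemma~\ref{lem:tr}(b), outside $\mathcal B$,
\begin{equation}\label{eq:shadow}
|\tilde x_j-x'_j|\le C(s^7+h+s^6)\le s^5\qquad\text{for all }j\le\min\{\tau,K\}.
\end{equation}

\noindent\textbf{Step 3: comparing exits.} Suppose that $\mathcal B$ does not occur, that $\tau=j\le K$, and that $\tilde x_j\notin\X$. All the $\tilde d_i$ lie in $\D$, so $j\ge k(x)$. Put
\[
m=\min\bigl\{m_0,\max\{1,\lfloor k(x)/N\rfloor\}\bigr\}.
\]
There are three cases.
\begin{enumerate}
\item[(1)] \emph{$x'_j\notin\X$.} Then $w'$ causes failure. By \eqref{eq:law}, this case has total probability at most $e^{CKs}F(x)$.
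\item[(2)] \emph{$x'_j\in\X$ and $j\ge N$.} Then $j\ge mN$. By \eqref{eq:shadow} and $\partial\X\subseteq\Y$, the word $w'$ lies in $H_j$. By \eqref{eq:law} and Lemma~\ref{lem:miss}, this case has total probability at most $e^{CKs}K(CmsF(x)+s^{\alpha m})$.
\item[(3)] \emph{$x'_j\in\X$ and $j<N$.} This requires $k(x)<N$, so $m=1$. Also $w'_0=w_0$, because $e_0=0$. For some $g\in\mathcal G$, the polynomial $\psi=g(\phi_j(x,\cdot))$ is nonpositive at $w_0$ and positive at a point of $\D^N$ within $Ch$ of $w_0$. Equivalence of norms on polynomials of degree at most $\nu$ gives $|\nabla\psi|\le C\|\psi\|$ on $\D^N$. Thus $\psi\not\equiv0$ and $|\psi(w_0)|\le Ch\|\psi\|$. By \eqref{eq:remez}, summed over $g$ and $j$, this case has probability at most $Ch^{1/\nu}\le s^{\alpha m}$.
\end{enumerate}
Combining the cases with $\Pr(\mathcal B)\le Ks^{\alpha m}$, inequality \eqref{eq:U} and $m\le K$, we obtain
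\[
B_\ell(x)\le e^{CKs}\Bigl[(1+CK^2s)F(x)+3Ks^{\alpha m}+Ce^{-cK}\Bigr].
\]
Here $K$ is of order $\ln^2(1/h)$, while $m\ge1$ and $m\ge c\min\{k(x),\ln(1/h)\}$. For small $h$, the constants and the powers of $K$ are absorbed by decreasing $c$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:acc}]
Work on the event \eqref{eq:conf} with $Q=P$, on which $F\le\widehat F$. Let $\ell$ be the largest integer for which $h=2^{-\ell}$ satisfies $h^{-(q+b+3)}\le\mu$. For large $\mu$, we have $1\le\ell\le M$, the mesh $h$ is small, and $\ln(1/h)\ge c\ln\mu$.

By \eqref{eq:ball}, $P(I)\ge ch^{q+b}$ for every cell. Also $\#\mathcal I_\ell\le Ch^{-q}$, so $\Lambda_\ell\le C\ln(1/h)\ln(1/\delta)$. Therefore
\[
u_\ell^2/P(I)\le Ch^3\ln(1/h)\le h^2/16.
\]
By \eqref{eq:conf}, $\bar p_I\le(\sqrt{P(I)}+2u_\ell)^2\le(1+h/2)^2P(I)\le e^hP(I)$. Lemma~\ref{lem:level} and $\widehat F\le B_\ell$ complete the proof. \qed
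\end{proof}

\subsection{Sample Complexity}
\label{app:sc}

\begin{lemma}[Failure Probability Near the Invariant Set]\label{lem:near}
\begin{enumerate}
\item[(a)] If $\rho_1>0$, then $F(x)\ge e^{-Ck(x)^2}$ for all $x\in\X\setminus\Ss$.
\item[(b)] If $\rho_1>0$, then $F(x)\le e^{-c\ln^2(1/t)}$ for all small $t>0$ and all $x\in\X$ with $\dist(x,\Ss)\le t$.
\item[(c)] If the system is transversal and $x^i\in\X$ converges to $x^*\in\Ss$, then $F(x^i)\to0$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $\rho_1=\infty$, then $\Ss=\X$ and there is nothing to prove.

(a) By Fatou's lemma, $F$ is lower semicontinuous. It is positive outside $\Ss$, by continuity of $f$ and full support, and it equals $1$ outside $\X$. So $F\ge c$ on $Z=\{y\in\R^n\mid\dist(y,\Ss)\ge\rho_1/2\}$.

Let $k=k(x)$. The first $k-1$ letters of a shortest escaping word keep the trajectory in $\X$ and lead it into $\E_1$. Moving each letter by at most $e^{-Ck}$ changes these states by at most $\min\{1,\rho_1/2\}$, so the perturbed word leads into $Z$. By \eqref{eq:ball}, such words have probability at least $e^{-Ck^2}$. The Markov property gives (a).

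(b) Put $s=t^{1/6}$. Suppose $y\in\X\setminus\Ss$ is within $s^3$ of some $y'\in\Ss$. If $w$ is good for $y$, Lemma~\ref{lem:tr}(c) gives $\phi_N(y,w)=\phi_N(y',Tw)\in\Ss$.

Let $L\ge2$ be a common Lipschitz constant of the maps $f(\cdot,d)$ on $\X$. Since $\Ss$ is robustly invariant, one step from $\X$ multiplies the distance to $\Ss$ by at most $L$. No exit is possible from a state of $\X$ closer than $\rho_1$ to $\Ss$. Put $m=\lfloor\ln(1/t)/(2N\ln L)\rfloor$. For $mN$ steps, every trajectory from $x$ therefore stays in $\X$ and within $\sqrt t=s^3<\rho_1$ of $\Ss$. If it later fails, each of its first $m$ blocks must start in $\X\setminus\Ss$ and be bad. By \eqref{eq:bad}, $F(x)\le s^{\alpha m}$, which gives (b).

(c) The trajectory from $x^*$ stays in $\Ss$. A nonzero polynomial has a null zero set, so almost surely $g<0$ along this trajectory, for every $g\in\mathcal G$ and at every positive time. By Lemma~\ref{lem:abs}, the trajectory almost surely enters $\inte\Ss$. Fix a disturbance sequence with both properties. For large $i$, the trajectory from $x^i$ stays in $\X$ up to the same entry time and is then in $\Ss$. Dominated convergence gives (c). \qed
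\end{proof}

Write $\lambda=\ln(1/\epsilon)$. We record one consequence of Theorem~\ref{thm:acc}. Let $1\le\kappa\le\sqrt\lambda$ and $\ln\mu\ge C\lambda/\kappa$, with $C\ge1$ large. Then $\ln\mu\ge\sqrt\lambda\ge\kappa$. For small $\epsilon$, we also have $\mu\ge\mu_0$, $\mu^{-c}\le1/2$ and $\mu^{-c\kappa}\le\epsilon/4$. So with probability at least $1-\delta$, we have $\widehat F\le\epsilon$ at every state with $F\le\epsilon/2$ and $k\ge\kappa$. With Proposition~\ref{prop:sound}, and after enlarging $C$ to allow for rounding $M$,
\begin{equation}\label{eq:upper}
M^*\bigl(\{x\in\X\mid F(x)\le\epsilon/2,\ k(x)\ge\kappa\}\bigr)\le\ln(1/\delta)\,e^{C\lambda/\kappa}.
\end{equation}

\begin{proof}[of Theorem~\ref{thm:one}]
The upper bounds follow from \eqref{eq:upper} with $\kappa=\min\{k,\sqrt\lambda\}$. If $k\le\sqrt\lambda$ and $\epsilon$ is small, then
\[
\epsilon^{-1/(2k)}\ge e^{\sqrt\lambda/2}\ge8\sqrt\lambda\ge8k.
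\]
This proves the first inequality and the hypothesis of Theorem~\ref{thm:low}, which gives the second. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:gap}]
(i) Since $\rho_1=0$ and $\Ss$ is compact, some sequence in $\E_1$ converges to a point of $\Ss$. By Lemma~\ref{lem:near}(c), for every $\epsilon>0$ some $x\in\E_1$ has $F(x)\le\epsilon/2$. Apply Theorem~\ref{thm:low} with $k=1$.

(ii) By Lemma~\ref{lem:near}(a), every state with $F(x)\le\epsilon/2$ has $k(x)\ge c\sqrt\lambda$, where we may take $c\le1$. Apply \eqref{eq:upper} with $\kappa=c\sqrt\lambda$.

(iii) For every large $k$, there is $x\in\E_k$ with $\dist(x,\Ss)\le e^{-ck}$. By Lemma~\ref{lem:near}(b), $F(x)\le e^{-ck^2}$, with a new constant $c$. This is at most $\epsilon/2$ for $k=\lceil C\sqrt\lambda\rceil$ with $C$ large. For small $\epsilon$, we have $4k\epsilon^{1/k}\le1$. Theorem~\ref{thm:low} then gives
\[
M^*_{\rm all}\ge\frac{\ln(1/\delta)}{8k}\,e^{\lambda/k}\ge\ln(1/\delta)\,e^{c\sqrt\lambda},
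\]
as claimed. \qed
\end{proof}

\end{document}
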